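# Equivalence of Causal Models with Latent Variables up to Independent Factors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that each measured variable in a causal structure may have further, unrecorded components, and that these components are jointly independent of everything that is recorded. In this paper we ask which constraints of the structure the recorded data must still obey.

Let $G$ be a directed acyclic graph whose vertices include a set $\mathbf O$ of measured variables, the other vertices being latent. Let $\mathcal M(G)$ be the set of marginals over $\mathbf O$ of distributions that satisfy the Markov Condition for $G$. Let $\mathcal I(G)$ be the set of distributions over $\mathbf O$ that satisfy the conditional independence relations entailed by $G$. Spirtes and Verma (1992) call two graphs **faithful entailment equivalent over O** when they entail the same such relations. Their analysis rests on the inducing path graph, which joins two measured variables whenever no set of measured variables d-separates them.

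An edge of the inducing path graph need not behave like a real causal connection. Consider the graph

$$A\to B\to C\to D,\qquad B\leftarrow U\to D, \tag{1}$$

with $U$ latent. Its inducing path graph contains $A\to D$. Yet in every strictly positive finite-valued member of $\mathcal M(G)$,

$$\textstyle\sum_b p(b\mid a)\,p(d\mid a,b,c)\quad\text{does not depend on }a, \tag{2}$$

and a real edge $A\to D$ would remove this constraint (Robins 1986, Verma and Pearl 1990). Equations of this kind, now called Verma or nested constraints, were systematized by Tian and Pearl (2002) and Richardson, Evans, Robins and Shpitser (2023). Evans (2018) proved that together with conditional independence they exhaust the equality constraints for finite-valued variables. There are also inequality constraints, such as the instrumental inequality (Pearl 1995).

For distributions $P$ and $Q$ over $\mathbf O$, let $P\otimes Q$ be the distribution in which each variable $V$ is a pair $(X_V,Y_V)$, where $X$ has distribution $P$, $Y$ has distribution $Q$, and $X$ is independent of $Y$. If $P\otimes Q\in\mathcal M(G)$, we call $Q$ a **catalyst** for $P$, borrowing the word from Jonathan and Plenio (1999). The **stable model** $\mathcal S(G)$ is the set of distributions that have a catalyst. Our question is how $\mathcal S(G)$ compares with $\mathcal M(G)$ and $\mathcal I(G)$.

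For graph (1), take any finite-valued $P$ in which $A$ and $C$ are independent given $B$, and generate $A$, $B$ and $C$ according to $P$. Let $B$ append to its value the pair $(A,B)$, encrypted with a random key held by $U$. Let $C$ copy the ciphertext. Then $D$ can decrypt it and draw its own value from $p(d\mid a,b,c)$. The ciphertext is independent of the four original values. So $P$ is in $\mathcal S(G)$, whether or not it satisfies (2).

We prove four general results.

(i) *Up to a catalyst, inducing paths are real connections.* Add to $G$ an edge $A\to B$ whenever $A$ is an ancestor of $B$ and is adjacent to it in the inducing path graph. Add a latent common cause for each edge $A\leftrightarrow B$ of that graph. This leaves the stable model unchanged, for arbitrary standard Borel state spaces. No other edge between measured variables, and no other common cause of two of them, can be added with the same effect in every extension of $G$ (Theorems 1 and 2). In particular, $\mathcal S(G)=\mathcal I(G)$ whenever the measured variables all lie on one directed path.

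(ii) *Near independence, only conditional independence survives.* For finite-valued variables and every $G$, the sets $\mathcal S(G)$ and $\mathcal I(G)$ coincide in a neighborhood of each strictly positive distribution in which the variables are mutually independent (Theorem 3).

(iii) *Linear identities among entropies cannot distinguish equivalent graphs.* For finite-valued variables, two graphs entail the same linear identities among the entropies of sets of measured variables if and only if they are faithful entailment equivalent over $\mathbf O$ (Theorem 4). In this sense Verma constraints have no counterpart of conditional mutual information.

(iv) *One distribution serves a whole equivalence class.* Spirtes and Verma left open whether faithful entailment equivalence over $\mathbf O$ entails **weak faithful equivalence over O**, that is, the existence of a faithful distribution for each of the two graphs with the same marginal over $\mathbf O$. It does, if the variables may be real-valued and no density is required. In fact a single distribution is a faithful marginal of all the infinitely many graphs in the class (Theorem 5). Our distribution is in general singular, and we make no such claim for finite-valued variables or for densities.

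Statements (iii) and (iv) concern the ordinary model $\mathcal M(G)$, and catalysts enter only in their proofs. The Appendix shows that (ii) cannot in general be made global, and that removing constraint (2) requires a catalyst that is not strictly positive. It also bounds from below the dependence that a catalyst must contain.

The closest earlier work is by Evans (2021). He used sums modulo 2 to show that two variables can be made equal, with the other measured variables independent of them *and of each other*, exactly when the two are "densely connected". This is stronger than being joined by an inducing path, and it fails for $A$ and $D$ in (1). We use the same device, the one-time pad (Shannon 1949), but allow the by-products to depend on each other. That lets us simulate whole models along arbitrary inducing paths. The main additional point is that the by-products can be confined to a family of distributions that depends only on the equivalence class. The local argument for (ii) follows the approach that Evans (2018) took to nested models, with the parametrizing sets of Hu and Evans (2020).

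## 2. Preliminary Definitions

Variables take values in standard Borel spaces, and $X_V$ denotes the value at vertex $V$. A **realization** of $G$ makes each $X_V$ a measurable function of the values at the parents of $V$ and of an independent noise variable. The distributions of realizations are those that satisfy the Markov Condition for $G$. Such a distribution is **faithful** to $G$ if each of its conditional independence relations, including those involving latent variables, corresponds to a d-separation in $G$.

We identify two distributions if they differ by a one-to-one measurable recoding of each variable separately. Every value can be coded as a string of bits, of finite length if the state space is finite. Strings are added bitwise modulo 2. A string is **uniform** if its bits are independent and fair.

The product $\otimes$ extends to countably many factors. The set $\mathcal M(G)$ is closed under countable products, since realizations can be run side by side. A conditional independence relation that holds in a product holds in each factor. Hence

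$$\mathcal M(G)\subseteq\mathcal S(G)\subseteq\mathcal I(G).$$

Let $A$ and $B$ be distinct measured vertices. $A$ **feeds** $B$ if there is a directed path from $A$ to $B$ with no other measured vertex. $A$ and $B$ are **linked** if some latent vertex has directed paths to $A$ and to $B$ that are latent except at their last vertices. Latent vertices can carry extra coordinates without changing the marginal over $\mathbf O$. So in describing a realization we may let a vertex use the value of any vertex that feeds it, and we may give a fresh random string to any linked pair.

For $\mathbf S\subseteq\mathbf O$, let $\mathbf{An}(\mathbf S)$ be the set of measured ancestors of members of $\mathbf S$, including $\mathbf S$ itself. The **districts** of a set $\mathbf W\subseteq\mathbf O$ are the connected components of the relation "linked" restricted to $\mathbf W$. For $\mathbf D\subseteq\mathbf O$, let $\overline{\mathbf D}$ consist of $\mathbf D$ and all vertices that feed a member of $\mathbf D$. We use the following form of d-separation. It is the augmentation criterion of Richardson (2003), applied to the latent projection of $G$, which has the same separation relations over $\mathbf O$ as $G$.

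**Separation Criterion:** Let $A,B\in\mathbf O$ be distinct and $\mathbf Z\subseteq\mathbf O\setminus\{A,B\}$. Put $\mathbf W=\mathbf{An}(\{A,B\}\cup\mathbf Z)$. Join two members of $\mathbf W$ if both lie in $\overline{\mathbf D}$ for some district $\mathbf D$ of $\mathbf W$. Then $\mathbf Z$ d-separates $A$ and $B$ in $G$ if and only if every path from $A$ to $B$ in this undirected graph meets $\mathbf Z$.

Distinct measured vertices $A$ and $B$ are **adjacent** if no subset of $\mathbf O\setminus\{A,B\}$ d-separates them. For distinct $A$ and $B$ we write

- $A\Rightarrow B$ if $A\in\overline{\mathbf D}$, where $\mathbf D$ is the district of $\mathbf{An}(B)$ containing $B$;
- $A\Leftrightarrow B$ if $A$ and $B$ lie in the same district of $\mathbf{An}(A,B)$.

The inducing path graph contains $A\leftrightarrow B$ when $A\Leftrightarrow B$, and it contains $A\to B$ when $A\Rightarrow B$ but not $A\Leftrightarrow B$ (compare Lemmas 2 and 3 of Spirtes and Verma 1992).

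The **completion** $G^\circ$ is obtained from $G$ by adding an edge $A\to B$ whenever $A\Rightarrow B$, and a new latent parent of $A$ and $B$ whenever $A\Leftrightarrow B$. It is acyclic, because $A\Rightarrow B$ implies $A\in\mathbf{An}(B)$.

**Lemma 1:** $A$ and $B$ are adjacent if and only if $A\Rightarrow B$, $B\Rightarrow A$ or $A\Leftrightarrow B$. If they are adjacent and $A\in\mathbf{An}(B)$, then $A\Rightarrow B$. If they are not adjacent, they are d-separated by $\mathbf{An}(A,B)\setminus\{A,B\}$.

Proof. If $A,B\in\overline{\mathbf D}$ for some district $\mathbf D$ of $\mathbf{An}(A,B)$, then the Separation Criterion joins them for every $\mathbf Z$, so they are adjacent. Otherwise it shows that $\mathbf{An}(A,B)\setminus\{A,B\}$ d-separates them. Each of the three relations supplies such a $\mathbf D$.

Conversely, suppose that $\mathbf D$ exists. If $A\in\mathbf{An}(B)$, then $\mathbf{An}(A,B)=\mathbf{An}(B)$, and $B$ feeds no member of this set. So $B\in\mathbf D$ and $A\Rightarrow B$. The case $B\in\mathbf{An}(A)$ is symmetric. If neither vertex is an ancestor of the other, neither feeds a member of $\mathbf{An}(A,B)$. Then both are in $\mathbf D$, and $A\Leftrightarrow B$. Q.E.D.

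A sequence $T=\langle T_1,\dots,T_k\rangle$ of distinct measured vertices, $k\ge1$, is a **plain path** if

(i) consecutive vertices are adjacent; and

(ii) for $1<i<k$, the vertices $T_{i-1}$ and $T_{i+1}$ are not adjacent, and $T_i$ belongs to every subset of $\mathbf O$ that d-separates them.

In the terminology of Spirtes and Verma, these are the paths of the inducing path graph with no hidden vertices and no colliders. The definition mentions only d-separation over $\mathbf O$, so equivalent graphs have the same plain paths.

For any sequence $T$ of measured vertices, let $Q_T$ be the distribution in which the members of $T$ all equal one fair bit and the other measured variables are constant. A **path catalyst** is a product of finitely or countably many distributions $Q_T$ with $T$ plain, repetitions being allowed. It is **finite** if it has finitely many factors.

**Lemma 2:** (i) If $A\in\mathbf{An}(B)$, there is a plain path with $A=T_1\Rightarrow\dots\Rightarrow T_k=B$. (ii) For every plain path $T$, $Q_T\in\mathcal M(G^\circ)$.

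Proof. (i) If one vertex feeds another then they are related by $\Rightarrow$. So there is a sequence $A=T_1\Rightarrow\dots\Rightarrow T_k=B$, and we take a shortest one. If $T_{i-1}$ and $T_{i+1}$ were adjacent, Lemma 1 would give $T_{i-1}\Rightarrow T_{i+1}$ and a shorter sequence. When the Separation Criterion is applied to $T_{i-1}$, $T_{i+1}$ and any $\mathbf Z$, it joins $T_i$ to both. Hence every separating set contains $T_i$.

(ii) By the last statement of Lemma 1, each interior vertex of $T$ is an ancestor of one of its two neighbors on $T$. Let $j$ be the least index with $T_{j+1}\notin\mathbf{An}(T_j)$, or $j=k$ if there is none. By Lemma 1, $T_j\Rightarrow\dots\Rightarrow T_1$.

Suppose $j<k$. If $T_{j+1}$ is interior, it is an ancestor of $T_{j+2}$, which therefore is not an ancestor of $T_{j+1}$. Continuing in this way gives $T_{j+1}\Rightarrow\dots\Rightarrow T_k$. Also, $T_j\Rightarrow T_{j+1}$ or $T_j\Leftrightarrow T_{j+1}$. So in $G^\circ$ a bit generated at $T_j$, or at the added parent of $T_j$ and $T_{j+1}$, can be copied along $T$. Q.E.D.

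## 3. The Construction of Catalysts

List the measured vertices as $B_1,\dots,B_m$, with ancestors first. Let $G_j$ be $G$ together with all edges $A\to B_i$ such that $A\Rightarrow B_i$ and $i\le j$. Thus $G_0=G$, and $G^\circ$ is $G_m$ with the added latent variables. Unless stated otherwise, the relations defined in Section 2 refer to $G$.

In a **realization with messages**, measured vertices also compute finitely many bit strings, called messages, from their inputs, their noise and their own values. Each message is addressed to a measured proper descendant of the sender, which may use it as a further input. Messages are not part of the values $X_V$. They are **blind** if together they form a uniform string that is independent of $X_{\mathbf O}$.

The first two procedures below turn blind messages into a path catalyst. The other two use blind messages to produce the distributions we want.

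### 3.1 The Delivery Procedure (Input: a realization of $G_j$ with messages; Output: a realization of $G_j$)

We assume that every addressee is some $B_i$ with $i\le j+1$. For each message, with sender $K$ and addressee $B$:

A.) Choose a vertex $W$ that feeds $B$ and has $K\in\mathbf{An}(W)$.

B.) Choose a plain path $K=T_1\Rightarrow\dots\Rightarrow T_k=W$, by Lemma 2.

C.) Let $K$ append the message to its value. Let each later $T_i$ copy it from $T_{i-1}$ and append it. Let $B$ read it from $W$.

**Lemma 3:** If the messages in the input are blind and $X_{\mathbf O}$ has distribution $P$, then the output is a realization of $G_j$ with marginal $P\otimes Q$, where $Q$ is a path catalyst with one factor for each message bit.

Proof. Every $T_i$ is a proper ancestor of $B$, so it is among $B_1,\dots,B_j$. Hence the edges used for copying are in $G_j$. The original values are unchanged. The message bits are fair, mutually independent and independent of $X_{\mathbf O}$, and each is appended at exactly the vertices of one plain path. Q.E.D.

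### 3.2 The Directed Edge Procedure (Input: a realization of $G_j$; Output: a realization of $G_{j-1}$ with messages)

Put $B=B_j$. For each $A$ such that $A\Rightarrow B$ but $A$ does not feed $B$:

A.) Choose distinct vertices $K_0,\dots,K_l=B$ in $\mathbf{An}(B)$, consecutive ones linked, such that $A$ equals or feeds $K_0$. These exist by the definition of $\Rightarrow$, and $l\ge1$.

B.) Code $X_A$ as a bit string. For $1\le i\le l$, give $K_{i-1}$ and $K_i$ a fresh uniform string $R_i$ of the same length.

C.) Let $K_0$ send $X_A+R_1$ to $B$. For $0<i<l$, let $K_i$ send $R_i+R_{i+1}$ to $B$.

D.) Let $B$ add these messages to $R_l$, and use the sum in place of $X_A$.

**Lemma 4:** Let $P$ be the distribution of $X_{\mathbf O}$ in a realization of $G_m$ with blind messages. Then $P\otimes Q\in\mathcal M(G)$ for some path catalyst $Q$. If the measured variables are finite-valued and the messages have finite length, then $Q$ is finite, and depends only on $G$, the measured state spaces, and the senders, addressees and lengths of the messages. If in addition the latent variables are finite-valued, they remain so.

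Proof. In the Directed Edge Procedure, the sum in step D is $X_A$. So all values are the same random variables as in the input, and they are independent of the fresh strings. When these values are fixed, step C gives a bijection, in each bit position, from $(R_1,\dots,R_l)$ to the $l$ messages. Different vertices $A$ use independent strings. Hence the messages are blind. They are addressed to $B_j$, so Lemma 3 applies with $j-1$ in place of $j$.

It follows that every $P'\in\mathcal M(G_j)$ has a path catalyst $Q'$ with $P'\otimes Q'\in\mathcal M(G_{j-1})$. Now apply Lemma 3 to the given realization, and then apply this conclusion for $j=m,\dots,1$. A finite product of path catalysts is a path catalyst. In the finite case each stage adds finitely many bits, and their number and positions depend only on the data listed. Q.E.D.

### 3.3 The Common Cause Procedure (Input: a realization of $G^\circ$; Output: a realization of $G_m$ with messages)

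For each added latent variable $U$, with children $A\Leftrightarrow B$:

A.) Express $X_U$ as a function of a uniform string. This is possible because $U$ has no parents.

B.) Choose distinct vertices $A=K_0,\dots,K_l=B$ in $\mathbf{An}(A,B)$, consecutive ones linked. Give $K_{i-1}$ and $K_i$ a fresh uniform string $R_i$ of the same length as in step A.

C.) For $0<i<l$, let $K_i$ send $R_i+R_{i+1}$ to exactly one of $A$ and $B$, choosing one of which it is an ancestor.

D.) Let $A$ add to $R_1$ the messages it receives in step C, and let $B$ add to $R_l$ those that it receives. Each uses its sum as the string in step A.

**Theorem 1:** For every $P\in\mathcal M(G^\circ)$ there is a path catalyst $Q$ with $P\otimes Q\in\mathcal M(G)$. Consequently $\mathcal S(G^\circ)=\mathcal S(G)$. The catalyst can be taken finite if $P$ is finite-valued and has a realization in which the added latent variables are finite uniform strings.

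Proof. The two sums in step D add up to
$$R_1+(R_1+R_2)+\dots+(R_{l-1}+R_l)+R_l=0,$$
so they are the same string $Y$. From $Y$ and the $l-1$ messages one recovers $R_1$, and then every $R_i$. So in each bit position the map from $(R_1,\dots,R_l)$ to $Y$ and the messages is a bijection, and these strings are jointly uniform.

The values $X_{\mathbf O}$ are functions of the strings $Y$ and of the remaining original noise variables. Hence they have distribution $P$, and the messages are blind. Lemma 4 gives $Q$ and the statement about finiteness.

Since $\mathcal M(G)\subseteq\mathcal M(G^\circ)$, we have $\mathcal S(G)\subseteq\mathcal S(G^\circ)$. Conversely, if $P\otimes Q'\in\mathcal M(G^\circ)$, then $P\otimes Q'\otimes Q\in\mathcal M(G)$ for some $Q$. Q.E.D.

**Corollary 1:** Suppose that of any two adjacent vertices one is an ancestor of the other. Then $\mathcal S(G)=\mathcal I(G)$.

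Proof. By Lemma 1, the maximal ancestral graph of $G$ over $\mathbf O$ is then the directed acyclic graph $\Delta$ of the relation $\Rightarrow$. The maximal ancestral graph has the same separation relations over $\mathbf O$ as $G$ (Richardson and Spirtes 2002). So $\mathcal I(G)=\mathcal M(\Delta)\subseteq\mathcal M(G^\circ)\subseteq\mathcal S(G)$. Q.E.D.

An **extension** of $G$ is a directed acyclic graph that contains $G$ as a subgraph, and in which the vertices of $G$ keep their status as measured or latent. It may have further measured vertices.

**Theorem 2:** Let $A,B\in\mathbf O$ be distinct. Let $e$ be either an edge $A\to B$ with $G+e$ acyclic, or a new latent parent of $A$ and $B$. The following are equivalent.

(i) $A\Rightarrow B$ in the first case, or $A\Leftrightarrow B$ in the second.

(ii) $\mathcal S(G'+e)=\mathcal S(G')$ for every extension $G'$ of $G$ such that $G'+e$ is acyclic.

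Proof. The relations $\Rightarrow$ and $\Leftrightarrow$ persist in extensions. So under (i), $G'+e$ lies between $G'$ and its completion, and Theorem 1 gives (ii).

Suppose that (i) fails. Let $G'$ be $G$ with two new measured vertices and the edges $A'\to A$ and $B'\to B$. It suffices to find a member of $\mathcal M(G'+e)$ outside $\mathcal I(G')$. In each case below, the variables not mentioned are constant.

Suppose first that $e$ is a latent parent $U$. Since $A$ and $B$ lie in different districts of $\mathbf Z=\mathbf{An}(A,B)$, computed in $G$, the Separation Criterion shows that $\mathbf Z$ d-separates $A'$ and $B'$ in $G'$. Take independent fair bits at $A'$, $B'$ and $U$, and put $X_A=X_{A'}+X_U$ and $X_B=X_{B'}+X_U$. Then $X_{A'}$ and $X_{B'}$ are dependent given $X_{\mathbf Z}$.

Suppose next that $e$ is $A\to B$. If $A\in\mathbf{An}(B)$, then by Lemma 1 some set d-separates $A$ and $B$ in $G$, and the same set does so in $G'$. Copying a fair bit from $A$ to $B$ violates this relation. If $A\notin\mathbf{An}(B)$, then the empty set d-separates $A'$ and $B$ in $G'$. Copying a fair bit along $A'\to A\to B$ violates this relation. Q.E.D.

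### 3.4 The Interaction Procedure (Input: $G$, $\mu$, $\theta$; Output: a realization of $G$ with messages)

Fix finite state spaces for $\mathbf O$ and a strictly positive distribution $\mu(x)=\prod_V\mu_V(x_V)$. For each $V$, choose a basis of the functions of $x_V$ that have mean zero under $\mu_V$, with values in $[-1,1]$. A **term** is a product $\phi=\prod_{V\in\mathbf S}\phi_V(x_V)$ of such basis functions over a nonempty set $\mathbf S$, its **support**. Every distribution on these state spaces has a unique expansion

$$p=\mu\cdot\Big(1+\sum_\phi c_\phi\,\phi\Big). \tag{3}$$

A set $\mathbf S$ is **separable** if two of its members $A,B$ are d-separated by some $\mathbf Z$ with $\mathbf S\setminus\{A,B\}\subseteq\mathbf Z\subseteq\mathbf O\setminus\{A,B\}$. A term is **free** if its support is not separable. The **head** of a term is the set $\mathbf L_\phi$ of those members of its support that have no proper descendant in the support (compare Evans and Richardson 2014, Hu and Evans 2020).

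**Lemma 5:** If a free term has support $\mathbf S$ and head $\mathbf L$, then $\mathbf{An}(\mathbf S)=\mathbf{An}(\mathbf L)$ has a district $\mathbf D$ with $\mathbf L\subseteq\mathbf D$ and $\mathbf S\subseteq\overline{\mathbf D}$.

Proof. Every member of $\mathbf S$ is an ancestor of a member of $\mathbf L$, which gives the equality. A member of $\mathbf L$ feeds no member of $\mathbf{An}(\mathbf S)$. So for a district $\mathbf D$ of that set, it lies in $\overline{\mathbf D}$ only if it lies in $\mathbf D$.

Fix $B\in\mathbf L$, and let $\mathbf D$ be its district. For any other $A\in\mathbf S$, the set $\mathbf{An}(\mathbf S)\setminus\{A,B\}$ does not d-separate $A$ and $B$. So the Separation Criterion joins them, and therefore $A\in\overline{\mathbf D}$. If $A\in\mathbf L$, then $A\in\mathbf D$. Q.E.D.

Let $n$ be the number of terms. The input $\theta$ assigns to each free term a real number with $|\theta_\phi|\le(2n)^{-m}$. Write $\theta_\phi=\prod_{V\in\mathbf L_\phi}\tau_{\phi,V}$ with $|\tau_{\phi,V}|\le1/(2n)$. In this subsection bits are written as signs $\pm1$.

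Steps A to C are carried out separately, with independent randomness, for each free term $\phi$, using its sets $\mathbf S$, $\mathbf L$ and $\mathbf D$ from Lemma 5.

A.) Choose a spanning tree of links in $\mathbf D$, and give the two ends of each tree edge a fresh fair sign. Let $r_V$ be the product of the signs given to $V$. Then $(r_V)_{V\in\mathbf D}$ is uniform subject to $\prod_V r_V=1$.

B.) Assign each $A\in\mathbf S\setminus\mathbf L$ to one vertex of $\mathbf D$ that equals $A$ or is fed by $A$. That vertex privately draws a sign $\sigma_A$ with mean $\phi_A(X_A)$. For $V\in\mathbf D$, let $y_V$ be $r_V$ times the product of the signs $\sigma_A$ drawn by $V$.

C.) Each $V\in\mathbf D\setminus\mathbf L$ sends $y_V$ to one of its descendants in $\mathbf L$. For $V\in\mathbf L$, let $s_{\phi,V}$ be $y_V$ times the product of the messages that $V$ receives in this step.

D.) Each $V\in\mathbf O$ draws its value with the probabilities
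$$\mu_V(x_V)\Big(1+\sum_{\phi\text{ free},\ V\in\mathbf L_\phi}\tau_{\phi,V}\,s_{\phi,V}\,\phi_V(x_V)\Big). \tag{4}$$

The numbers in (4) are positive and sum to one. The signs $s_{\phi,V}$ involve the values of proper ancestors of $V$ only. So the vertices can act in the order $B_1,\dots,B_m$, each drawing its value before it sends its messages.

**Lemma 6:** The messages of the Interaction Procedure are blind, and $X_{\mathbf O}$ has distribution

$$p_\theta=\mu\cdot\sum_{F}\ \prod_{\phi\in F}\theta_\phi\,\phi, \tag{5}$$

where $F$ ranges over the sets of free terms with pairwise disjoint heads, including the empty set.

Proof. The joint probability of the values $x$ and of all the signs $\sigma$ and $r$ is the product of (4) over $V$, multiplied for each free $\phi$ by

$$2^{1-|\mathbf D|}\;\mathbf 1\Big[\prod_{V\in\mathbf D}r_V=1\Big]\prod_{A\in\mathbf S\setminus\mathbf L}\frac{1+\sigma_A\phi_A(x_A)}2 .$$

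Fix $\sigma$. For each $\phi$, change variables from $r$ to the messages $(y_V)_{V\in\mathbf D\setminus\mathbf L}$ and the signs $(s_{\phi,V})_{V\in\mathbf L}$. This is a bijection of $\{\pm1\}^{\mathbf D}$, and it turns the condition in brackets into
$$\prod_{V\in\mathbf L}s_{\phi,V}=\prod_{A\in\mathbf S\setminus\mathbf L}\sigma_A. \tag{6}$$
In the new variables the joint probability does not involve the messages. So they are blind.

Now sum over the messages, with $x$ fixed. What remains for each $\phi$ is a probability distribution on its signs $\sigma$ and $s$. Under it the $\sigma_A$ are independent with means $\phi_A(x_A)$, and the $s_{\phi,V}$ are uniform subject to (6). The probability of $x$ is the mean of the product of (4) under these distributions, taken independently for different terms.

For $\mathbf J\subseteq\mathbf L$, the mean of $\prod_{V\in\mathbf J}s_{\phi,V}$ is $1$ if $\mathbf J$ is empty, $\prod_{A\in\mathbf S\setminus\mathbf L}\phi_A(x_A)$ if $\mathbf J=\mathbf L$, and $0$ otherwise. In the expansion of the product of (4), each vertex selects at most one term. A summand therefore contributes only if every selected term is selected by its whole head. The selected terms then have disjoint heads, and each contributes $\theta_\phi\phi$. This is (5). Q.E.D.

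## 4. Stable Models and Equivalence

**Theorem 3:** Let $\mu$ be a strictly positive distribution of mutually independent finite-valued variables over $\mathbf O$. Among the distributions on the same state spaces, $\mu$ has a neighborhood $\mathcal N_\mu$ such that for every $G$,
$$\mathcal S(G)\cap\mathcal N_\mu=\mathcal I(G)\cap\mathcal N_\mu .$$
Moreover, for each $G$ there is one finite path catalyst $Q$ such that, for every $P$ in this set, $P\otimes Q$ is the marginal of a realization of $G$ in which all variables are finite-valued.

Proof. By Lemmas 4 and 6, all the distributions $p_\theta$ have a common catalyst of the kind described. In particular they lie in $\mathcal I(G)$. We will show that every member of $\mathcal I(G)$ near $\mu$ is one of them.

By (5), $p_\theta$ is a polynomial in $\theta$, and its coordinates in (3) satisfy $c_\phi=\theta_\phi+O(|\theta|^2)$ for free $\phi$. By the inverse function theorem, every sufficiently small vector of free coordinates is attained by some $p_\theta$, with $\theta$ tending to zero as the vector does. It remains to show that near $\mu$ a member of $\mathcal I(G)$ is determined by its free coordinates.

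For each term $\phi$ that is not free, choose $A$, $B$ and $\mathbf Z$ witnessing that its support is separable. With subscripts denoting marginals, let $f_\phi(c)$ be the coefficient of $\phi$ in the function
$$\frac1{\mu_{AB\mathbf Z}}\Big(p_{AB\mathbf Z}-\frac{p_{A\mathbf Z}\,p_{B\mathbf Z}}{p_{\mathbf Z}}\Big). \tag{7}$$
Then $f_\phi$ is smooth near $c=0$ and vanishes on $\mathcal I(G)$.

We have $p_{\mathbf W}/\mu_{\mathbf W}=1+g_{\mathbf W}$, where $g_{\mathbf W}$ is the part of the sum in (3) supported inside $\mathbf W$. So (7) equals
$$g_{AB\mathbf Z}-g_{A\mathbf Z}-g_{B\mathbf Z}+g_{\mathbf Z}+O(|c|^2).$$
The linear part consists of the summands of (3) whose support contains $A$ and $B$ and lies in $\{A,B\}\cup\mathbf Z$. Hence $f_\phi(c)=c_\phi+O(|c|^2)$. The map that keeps the free coordinates and replaces each other $c_\phi$ by $f_\phi(c)$ thus has the identity as its derivative at $0$. It is therefore one-to-one near $0$, as required.

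The maps used here depend on $G$ only through the free terms, their heads and the chosen witnesses. There are finitely many possibilities for these, so one neighborhood serves for every $G$. Q.E.D.

A **linear entropy identity** is an equation $\sum_{\mathbf W\subseteq\mathbf O}a_{\mathbf W}H(X_{\mathbf W})=0$ with real coefficients, where $H$ is Shannon entropy. $G$ **entails** the identity if it holds in every realization of $G$ in which all variables are finite-valued.

**Theorem 4:** $G$ and $G'$ entail the same linear entropy identities if and only if they are faithful entailment equivalent over $\mathbf O$.

Proof. The vanishing of a conditional mutual information is a linear entropy identity, and it is entailed exactly when the corresponding d-separation holds (see Meek 1995). This gives the "only if" direction.

Suppose that the graphs are equivalent and that $G$ entails an identity with left side $\Phi$. Then $\Phi(P\otimes Q)=\Phi(P)+\Phi(Q)$. Fix finite state spaces for all vertices of $G'$, and let $\mu$ be uniform over $\mathbf O$. With $Q$ from Theorem 3,
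$$\Phi(P)+\Phi(Q)=0\quad\text{for all }P\in\mathcal I(G)\cap\mathcal N_\mu .$$
Since $\mu$ is itself realized by $G$, $\Phi(\mu)=0$, and taking $P=\mu$ gives $\Phi(Q)=0$. So $\Phi$ vanishes on $\mathcal I(G)\cap\mathcal N_\mu=\mathcal I(G')\cap\mathcal N_\mu$.

Regard $\Phi$ as a function of the conditional probability tables of $G'$. It is real analytic on the convex set of strictly positive tables, and it vanishes near the uniform tables. Hence it vanishes on all positive tables, and by continuity on all tables. So $G'$ entails the identity. The same argument applies with the graphs exchanged. Q.E.D.

For the last theorem of this section we use the fact that equivalent graphs have the same path catalysts. Each path catalyst in turn has a path catalyst, and a product with infinitely many copies of every factor absorbs this regress. Absorption of this kind is known in algebra as the Eilenberg swindle. The use of products to combine dependences goes back at least to Geiger and Pearl (1993).

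**Theorem 5:** For each faithful entailment equivalence class over $\mathbf O$ there is a distribution $Q^*$ of real-valued variables, not in general having a density, such that for every $G$ in the class:

(i) $Q^*$ is the marginal of a distribution faithful to $G$;

(ii) so is $P\otimes Q^*$, for every $P\in\mathcal M(G^\circ)$, and for every $P\in\mathcal I(G)\cap\mathcal N_\mu$ with $\mu$ as in Theorem 3.

Proof. Let $\nu$ be the uniform distribution of binary variables over $\mathbf O$. Let $\mathcal P$ consist of the distributions $Q_T$ for plain paths $T$, together with the members of $\mathcal I(G)\cap\mathcal N_\nu$ whose probabilities are rational. The set $\mathcal P$ is countable and depends only on the class.

Let $Q^*$ be the product of a countably infinite number of copies of each member of $\mathcal P$. Each of its variables is a bit string, and can be recoded as a real number. If $R$ is any finite or countable product of members of $\mathcal P$, then
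$$Q^*\otimes R=Q^*. \tag{8}$$
Indeed, each side has a countably infinite number of copies of each member of $\mathcal P$. So the two sides differ by a permutation of the factors, which is a recoding of each variable separately.

Fix $G$ in the class. By Lemma 2 and Theorems 1 and 3, every $R\in\mathcal P$ has a path catalyst $Q(R)$ with $R\otimes Q(R)\in\mathcal M(G)$. Take the product of infinitely many copies of each of these distributions. It lies in $\mathcal M(G)$, and it is $Q^*$ times a path catalyst. By (8), $Q^*\in\mathcal M(G)$.

Now make every vertex of $G$ binary. The conditional probability tables that give an unfaithful distribution form a set of Lebesgue measure zero (Meek 1995). This set is closed, being a finite union of sets defined by polynomial equations. So there are rational tables, arbitrarily near the uniform ones, that give a faithful distribution. Choose such a distribution whose marginal $R_G$ over $\mathbf O$ lies in $\mathcal N_\nu$. Then $R_G\in\mathcal P$.

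Let $P$ be as in (ii). By Theorem 1 or 3, $P\otimes Q\in\mathcal M(G)$ for a path catalyst $Q$. Run three independent realizations of $G$ side by side: one for $P\otimes Q$, one for $Q^*$, and the faithful one for $R_G$. The result is a realization of $G$. It is faithful, because any conditional independence relation true in it is true in the third factor. By (8) its marginal is
$$P\otimes Q\otimes Q^*\otimes R_G=P\otimes Q^*.$$
This proves (ii). Taking all variables of $P$ constant gives (i). Q.E.D.

**Corollary 2:** For real-valued variables, with no density required, two graphs are weakly faithful equivalent over $\mathbf O$ if and only if they are faithful entailment equivalent over $\mathbf O$.

Proof. Theorem 5 gives the "if" direction. Conversely, the conditional independence relations of a common faithful marginal are exactly the d-separation relations over $\mathbf O$ of each graph. Q.E.D.

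So a method of causal inference that assumes only the Markov and Faithfulness Conditions cannot, when given $Q^*$, correctly exclude any member of the class, whatever features of the distribution it uses. It also follows that the relations in Theorem 4 and Corollary 2 are decided in polynomial time by the known tests of equivalence (for example, Hu and Evans 2020).

## Appendix: The Limits and Cost of Catalysts

Some inequality constraints survive. If no measured vertex has a child, then $\mathcal S(G)=\mathcal M(G)$, because each measured vertex can drop its second component without affecting any other vertex. Take three measured variables with a separate latent parent for each pair and no other edges. This graph entails no conditional independence over $\mathbf O$, but it cannot make the three variables equal to one fair bit (Fritz 2012). So the restriction to a neighborhood in Theorem 3 cannot be removed.

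Our catalysts contain exact copies, and some failure of positivity is unavoidable. If $P$ and $Q$ are finite-valued and strictly positive, the sum in (2) for $P\otimes Q$ is the product of the sums for $P$ and for $Q$. Summing over the second component of $D$ shows that if $P\otimes Q$ satisfies (2), then so does $P$.

Finally, we bound the dependence inside a catalyst. For a finite-valued distribution over $\mathbf O$, put
$$\Gamma=H(X_{\mathbf O})-\sum_{V\in\mathbf O}H(X_V\mid X_{\mathbf O\setminus\{V\}}),$$
with entropies in bits. This is the dual total correlation of Han (1978). It is additive over products, and it is zero when the variables are mutually independent.

For $\mathbf S\subseteq\mathbf W\subseteq\mathbf O$, to **reduce** $\mathbf W$ toward $\mathbf S$ is to apply the following steps until neither changes the set:

(a) keep only the districts of the current set that meet $\mathbf S$;

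(b) keep only the vertices from which $\mathbf S$ can be reached by feeding within the current set, including $\mathbf S$ itself.

Let $\langle\mathbf S\rangle$ be the result of reducing $\mathbf O$. Both steps are monotone in the current set, so reducing any $\mathbf W$ gives a subset of $\langle\mathbf S\rangle$. Distinct vertices $A$ and $B$ are **densely connected** if $A$ feeds a member of $\langle\{B\}\rangle$, or $B$ feeds a member of $\langle\{A\}\rangle$, or $\langle\{A,B\}\rangle$ is a single district (Shpitser, Evans and Richardson 2018, Evans 2021).

Finkelstein et al. (2021) bound the dependence between two variables by the entropy of intermediate variables. Independent noise can make such a bound as weak as one likes. The following bound is unaffected by independent noise.

**Theorem 6:** If $A$ and $B$ are not densely connected, every finite-valued member of $\mathcal M(G)$ satisfies
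$$2\,I(X_A;X_B\mid X_{\mathbf O\setminus\{A,B\}})\le\Gamma .$$

Proof. Fix a realization with marginal $p$. For $\mathbf W\subseteq\mathbf O$, let $q_{\mathbf W}(x)$ be the probability that $X_{\mathbf W}=x_{\mathbf W}$ when the other measured variables are set to their values in $x$. Then $q_{\mathbf O}=p$ and $q_{\mathbf W}\ge p$. We use three standard facts (Tian and Pearl 2002; see also Evans 2018, Proposition 2.11):

- $q_{\mathbf W}$ depends only on $x_{\overline{\mathbf W}}$, and sums to one over $x_{\mathbf W}$.
- $q_{\mathbf W}$ is the product of the $q_{\mathbf D}$ over the districts $\mathbf D$ of $\mathbf W$.
- If $\mathbf W'\subseteq\mathbf W$ and no member of $\mathbf W\setminus\mathbf W'$ feeds a member of $\mathbf W'$, then summing $q_{\mathbf W}$ over $x_{\mathbf W\setminus\mathbf W'}$ gives $q_{\mathbf W'}$.

It follows that when a reduction step removes a block $\mathbf R$ from $\mathbf W$, we have $q_{\mathbf W}=q_{\mathbf W\setminus\mathbf R}\,k_{\mathbf R}$, where $k_{\mathbf R}$ is a conditional distribution for $x_{\mathbf R}$ given the other measured variables.

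Reduce $\mathbf O$ toward $\{A,B\}$. By hypothesis the result has two districts, one containing $A$ and one containing $B$. Reduce them toward $\{A\}$ and $\{B\}$ respectively, obtaining $\mathbf W_A$ and $\mathbf W_B$. Then
$$p=q_{\mathbf W_A}\,q_{\mathbf W_B}\prod_{\mathbf R}k_{\mathbf R}, \tag{9}$$
where the removed blocks $\mathbf R$, together with $\mathbf W_A$ and $\mathbf W_B$, partition $\mathbf O$. Again by hypothesis, $q_{\mathbf W_A}$ does not depend on $x_B$, and $q_{\mathbf W_B}$ does not depend on $x_A$.

Write $h_V=H(X_V\mid X_{\mathbf O\setminus\{V\}})$. Gibbs' inequality and the chain rule give
$$-\mathrm E\log k_{\mathbf R}\ge H(X_{\mathbf R}\mid X_{\mathbf O\setminus\mathbf R})\ge\sum_{V\in\mathbf R}h_V .$$
Similarly, with $A$ placed last in the chain rule,
$$-\mathrm E\log q_{\mathbf W_A}\ge H(X_{\mathbf W_A}\mid X_{\mathbf O\setminus(\mathbf W_A\cup\{B\})})\ge\sum_{V\in\mathbf W_A}h_V+I(X_A;X_B\mid X_{\mathbf O\setminus\{A,B\}}).$$
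The same holds with $A$ and $B$ exchanged. By (9), the left sides of all these inequalities add up to $H(X_{\mathbf O})$. Q.E.D.

**Corollary 3:** For $k\ge1$, let $P_k$ be the distribution in which $A$ and $B$ equal the same $k$ fair bits and the other measured variables are constant. Then $P_k$ has a catalyst if and only if $A$ and $B$ are adjacent. In that case it has a finite catalyst with $\Gamma\le ck$, where $c$ depends only on $G$. If $A$ and $B$ are not densely connected, every finite-valued catalyst has $\Gamma\ge k$.

Proof. If $A$ and $B$ are not adjacent, then $P_k\notin\mathcal I(G)$. If they are, Lemma 2 and Theorem 1 give a finite catalyst for $P_1$, and its $k$-fold product serves for $P_k$.

For $P_k$, both $\Gamma$ and the conditional mutual information in Theorem 6 equal $k$. Both quantities are additive, and the second is nonnegative. So Theorem 6, applied to $P_k\otimes Q$, gives $2k\le k+\Gamma(Q)$. Q.E.D.

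For densely connected pairs, Evans (2021) provides a catalyst with $\Gamma=0$. The cost of a shared bit is thus zero for those pairs, and is finite but at least one for every other edge of the inducing path graph. Graph (1) attains the value one, by taking $X_B=X_C=X_A+X_U$ and $X_D=X_C+X_U$. Whenever some graph in a class has an adjacent pair that is not densely connected, no finite-valued distribution can have property (ii) of Theorem 5.
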